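# A SHORT PROOF OF THE FUNCTIONAL LIMIT THEOREMS FOR U-PROCESSES

Claude

*Autonomous unpublished manuscript*

The two functional limit theorems of Nolan and Pollard for U-processes of order two are deduced from one maximal inequality, which is proved here from Khintchine's inequality. For a suitably measurable class of symmetric kernels with a square integrable envelope, a bound on the second moments of a single random covering integral gives the Gaussian limit. For a degenerate class, the limit that is quadratic in Gaussian variables follows if, in addition, that integral is small in probability near zero. The other entropy hypotheses of the original theorems are not needed.

*AMS subject classifications.* Primary 60F17; secondary 62E20.

*Key words and phrases.* U-statistics, symmetrization, covering numbers, chaining, functional limit theorems.

## 1. Introduction.

When the kernel of a U-statistic ranges over a class of functions, the result is a U-process. Nolan and Pollard (1988) found the limit laws of such processes under conditions on random covering numbers. In this paper we give one short argument that proves both of their limit theorems.

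Take independent $\xi_1,\xi_2,\dots$ with common law $P$ on a space $X$, and put $\mu=P\otimes P$. Measures are written as linear functionals, $\mathbb P$ denotes expectation, and a set stands for its indicator function. For a symmetric kernel $f$ in $\mathscr L^2(\mu)$ and $n\ge2$, put

$$S_n(f)=\sum_{1\le i\ne j\le n}f(\xi_i,\xi_j),\qquad V_n=\frac{S_n}{n(n-1)},\qquad U_n=n^{1/2}(V_n-\mu).$$

By the theorem of Hoeffding (1948), the finite dimensional distributions (fidis) of $U_n$ converge to those of a centered Gaussian process $G$ with

$$\mathbb P\,G(f)G(g)=4\operatorname{cov}\big(Pf(\xi_1,\cdot),\,Pg(\xi_1,\cdot)\big).\tag{1}$$

[The factor 4 is missing from display (1) of Nolan and Pollard (1988), although their proof produces it.] If $f$ is *degenerate*, meaning that $Pf(x,\cdot)=0$ for every $x$, then $G(f)=0$. The appropriate statistic is then $n^{-1}S_n(f)$, whose limit $Q(f)$ is a quadratic form in independent normal variables.

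Theorems 5 and 7 of Nolan and Pollard (1988) extend these two limits to processes indexed by a class $\mathscr F$ with a square integrable envelope. Both assume that the covering integral of $\mathscr F$, for a measure $T_n$ built from $2n$ observations, has bounded second moments. The first also places conditions on the covering numbers of $\mathscr F$ for $\mu$, and on those of the projections $Pf(x,\cdot)$. The second requires the covering integral for $T_n$ to be small in probability near zero, and also restricts the covering numbers for $P_n\otimes P$, where $P_n$ is the empirical measure. Our Theorems 12 and 13 reach the same conclusions using only the conditions on $T_n$.

The proof starts from a double sample. Let $D_i$ and $D_i'$ be the unit masses at $\xi_i$ and $\xi_i'=\xi_{n+i}$, and consider

$$\sum_{1\le i\ne j\le n}(D_i-D_i')\otimes(D_j\pm D_j').\tag{2}$$

With the minus sign, this is the symmetrization that Nolan and Pollard (1987) used for degenerate kernels. Random exchanges of $\xi_i$ with $\xi_i'$ turn it into a quadratic form in independent signs. With the plus sign it is a difference of squares: on any symmetric kernel it equals $S_n$ minus an independent copy of $S_n$, and the same exchanges turn it into a *linear* form in the signs. One chaining argument therefore bounds both processes. Since the linear bound needs no degeneracy, it also applies to the kernels $|f-g|$. That application gives both the total boundedness of $\mathscr F$ and the comparison between random and nonrandom distances.

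The original proofs call on a separate uniform law of large numbers for U-processes, reverse martingales, a Hoeffding decomposition of the process, covering bounds for its components, and the central limit theorem for empirical processes. None of these is used here. Apart from textbook facts, we quote only Khintchine's inequality and Hoeffding's theorem for finitely many kernels.

The standard modern treatment is that of Arcones and Giné (1993) and de la Peña and Giné (1999, Chapter 5, especially Theorem 5.3.7). It covers kernels of every order. It draws on the randomization and decoupling inequalities of de la Peña (1992), on integrability of Rademacher chaos, on Hoeffding projections, and again on a separately proved uniform law of large numbers. Randomization by one sign per term is available in that theory through decoupling, and its law of large numbers is already expressed through entropies computed from the sample alone. Our claim thus concerns the length of the argument rather than priority for the weaker hypotheses. Sherman (1994) avoids decoupling for degenerate kernels of any order. Minsker and Yao (2026) treat growing orders, passing through the Hoeffding decomposition. The closest precedent we know for the plus sign in (2) is Lemma 9 of Maurer and Pontil (2019). Their expansion of a general statistic, which they use to obtain Gaussian complexity bounds under Lipschitz conditions, reduces to (2) when the statistic is $S_n(f)$. We treat only order two.

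## 2. Main results.

Let $\mathscr F$ be a class of symmetric kernels with $|f|\le F$ for all $f$ in $\mathscr F$, where the envelope $F$ is real valued and $\mu F^2<\infty$. Write $\|\cdot\|$ for the $\mathscr L^2(\mu)$ seminorm, and $[\delta]$ for the set of pairs from $\mathscr F$ with $\|f-g\|<\delta$. Convergence in distribution takes place in the space $\mathscr X$ of bounded functions on $\mathscr F$, with the supremum norm. The members of $\mathscr X$ that are uniformly continuous for $\|\cdot\|$ form the set $C(\mathscr F,\mu)$.

Like Nolan and Pollard, we take for granted the measurability of the suprema and covering numbers that occur. It is automatic for countable $\mathscr F$. Expectations of other functionals of the sample paths may be read as outer expectations.

The following criterion is standard [van der Vaart and Wellner (1996), Section 1.5]. We include its proof for completeness.

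**THEOREM 3.** *Let $Z_n$ be processes with paths in $\mathscr X$. Suppose that*

(i) *$\mathscr F$ is totally bounded for $\|\cdot\|$;*

(ii) *the fidis of $Z_n$ converge to those of a process $Z$;*

(iii) *$\omega(\delta)=\limsup_n\mathbb P\sup_{[\delta]}|Z_n(f)-Z_n(g)|$ tends to zero with $\delta$.*

*Then $Z$ has a version with paths in $C(\mathscr F,\mu)$, to which $Z_n$ converges in distribution.*

**PROOF.** By (ii), $\mathbb P\max|Z(f)-Z(g)|\le\omega(\delta)$ when the maximum runs over finitely many pairs in $[\delta]$. In particular, $Z$ is continuous in probability. By monotone convergence, the modulus of continuity of $Z$ on a countable dense subset of $\mathscr F$ has expectation at most $\omega(\delta)$, so it decreases to zero almost surely. Extension by continuity gives the required version, with the same modulus.

Choose $\pi:\mathscr F\to\mathscr F$ with finite range and $\|f-\pi f\|<\delta$. Let $\Phi$ be a bounded function on $\mathscr X$ with Lipschitz constant 1. By (ii), $\mathbb P\Phi(Z_n\circ\pi)\to\mathbb P\Phi(Z\circ\pi)$, and hence

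$$\limsup_n|\mathbb P\Phi(Z_n)-\mathbb P\Phi(Z)|\le2\omega(\delta).$$

Let $\delta\to0$. Bounded Lipschitz functions suffice, by the portmanteau theorem. □

The measure $T_n$ of Nolan and Pollard, and its normalized seminorm, are

$$T_n=\sum_{1\le i\ne j\le n}(D_i+D_i')\otimes(D_j+D_j'),\qquad \|h\|_n^2=\frac{T_nh^2}{4n(n-1)}.$$

Note that $\mathbb P\|h\|_n^2=\|h\|^2$. For $x>0$, let $N_n(x)$ be the least number of closed $\|\cdot\|_n$-balls of radius $x\|F\|_n$, centered in $\mathscr F$, that cover $\mathscr F$. It is finite because $T_n$ has finite support. The covering integral is $J_n(\gamma)=\int_0^\gamma\log N_n(x)\,dx$, which is $J(\gamma,T_n,\mathscr F,F)$ in the original notation. The hypothesis shared by the two limit theorems is

$$\sup_n\mathbb PJ_n(1)^2<\infty.\tag{4}$$

To treat the two processes together, put $Z_{n,1}=U_n$ and $Z_{n,2}=n^{-1}S_n$, and define

$$L_n(x)=1+\log N_n(x),\qquad I_{n,d}(\gamma)=\int_0^\gamma L_n(x)^{d/2}\,dx\quad\text{for }d=1,2.$$

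The letter $C$ denotes universal constants. For $d=2$ the next lemma is a variant of Theorem 6 of Nolan and Pollard (1987). Its proof uses the chaining method of Dudley (1967) and a form of the moment bound of Bonami (1970), obtained by the familiar random splitting of the index set [Vershynin (2018), Section 6.1].

**LEMMA 5.** *Let $\mathscr H$ be a nonempty subclass either of $\{f-g:f,g\in\mathscr F\}$ or of $\{|f-g|:f,g\in\mathscr F\}$, and put $\rho_n=\sup_{\mathscr H}\|h\|_n$. Suppose that $d=1$, or that $d=2$ and every member of $\mathscr H$ is degenerate. Then, for $0<\gamma\le1$,*

$$\mathbb P\sup_{\mathscr H}|Z_{n,d}(h)|\le C\,\mathbb P\big[(\|F\|_n+\rho_n/\gamma)\,I_{n,d}(\gamma)\big].$$

**PROOF.** On $\mathscr H$ we have $Z_{n,d}=c\,(S_n-\mathbb PS_n)$, where $c=n^{-1/2}(n-1)^{-1}$ if $d=1$ and $c=n^{-1}$ if $d=2$. Let $a_{ij}$ be the $(i,j)$ term of (2), with the plus sign if $d=1$ and the minus sign if $d=2$:

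$$a_{ij}(h)=h(\xi_i,\xi_j)-h(\xi_i',\xi_j)\pm\big[h(\xi_i,\xi_j')-h(\xi_i',\xi_j')\big].$$

Given $\xi_1,\dots,\xi_n$, the sum $\sum_{i\ne j}a_{ij}(h)$ has conditional mean $S_n(h)-\mathbb PS_n(h)$. Indeed, the terms with exactly one primed argument cancel by symmetry if $d=1$, and have conditional mean zero by degeneracy if $d=2$.

Fix $\sigma\in\{-1,1\}^n$ and exchange $\xi_i$ with $\xi_i'$ whenever $\sigma_i=-1$. This preserves the law of the double sample and multiplies $a_{ij}$ by $\sigma_i\sigma_j^{d-1}$. With $\mathbb P_\sigma$ denoting the uniform average over $\sigma$, Jensen's inequality therefore gives

$$\mathbb P\sup_{\mathscr H}|Z_{n,d}(h)|\le\mathbb P\,\mathbb P_\sigma\sup_{\mathscr H}|R(h)|,\qquad R(h)=c\sum_{i\ne j}\sigma_i\sigma_j^{d-1}a_{ij}(h).\tag{6}$$

For the rest of the proof, hold the double sample fixed.

Write $|Y|_p=(\mathbb P_\sigma|Y|^p)^{1/p}$. Khintchine's inequality states that $|\sum\sigma_ib_i|_p^2\le p\sum b_i^2$ for real $b_i$ and $p\ge2$. For any kernel $h$, put $A^2=\sum_{i\ne j}a_{ij}(h)^2$, so that $A^2\le4T_nh^2\le16n^2\|h\|_n^2$. If $d=1$, the Khintchine and Cauchy–Schwarz inequalities give $|R(h)|_p\le c(np)^{1/2}A$.

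If $d=2$, take $B\subseteq\{1,\dots,n\}$ and put $Y_i=\sum_{j\notin B}\sigma_ja_{ij}(h)$ for $i\in B$. Apply Khintchine's inequality to the signs in $B$, then the triangle inequality, then Khintchine's inequality to the other signs:

$$\Big|\sum_{i\in B}\sigma_iY_i\Big|_p^2\le p\,\Big|\sum_{i\in B}Y_i^2\Big|_{p/2}\le p\sum_{i\in B}|Y_i|_p^2\le p^2A^2.$$

The average of $\sum_{i\in B}\sigma_iY_i$ over all subsets $B$ is $R(h)/(4c)$, so $|R(h)|_p\le4cpA$. In both cases,

$$|R(h)|_p\le16\,p^{d/2}\|h\|_n.\tag{7}$$

Now consider at most $N_n(x)^2$ kernels, each with $\|h\|_n\le r$. Taking $p=2L_n(x)$ makes $N_n(x)^{2/p}\le e$, and (7) yields

$$\mathbb P_\sigma\max_h|R(h)|\le\Big(\sum_h|R(h)|_p^p\Big)^{1/p}\le C\,r\,L_n(x)^{d/2}.\tag{8}$$

Let $x_k=2^{-k}\gamma$ for $k\ge0$. Cover $\mathscr F$ by $N_n(x_k)$ sets of $\|\cdot\|_n$-diameter at most $2x_k\|F\|_n$. Pairs of these sets give a cover of $\mathscr H$ by at most $N_n(x_k)^2$ nonempty subsets of diameter at most $4x_k\|F\|_n$, since taking absolute values cannot increase a distance. Form $\mathscr H_k$ by choosing one member of each subset, and put $m_k=\mathbb P_\sigma\max_{\mathscr H_k}|R|$. Because $L_n$ is nonincreasing, (8) gives

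$$m_0\le C\rho_nL_n(\gamma)^{d/2}\le C(\rho_n/\gamma)I_{n,d}(\gamma).$$

For $k\ge1$, link each member of $\mathscr H_k$ to a member of $\mathscr H_{k-1}$ within distance $8x_k\|F\|_n$. Applying (8) to the differences along these links, we get

$$m_k-m_{k-1}\le C\|F\|_n\,x_kL_n(x_k)^{d/2}\le2C\|F\|_n\int_{x_{k+1}}^{x_k}L_n(x)^{d/2}\,dx.$$

Finally, $|R(h)|\le cnA\le4cn^2\|h\|_n$ for every kernel $h$ and every $\sigma$, so $m_k\to\mathbb P_\sigma\sup_{\mathscr H}|R|$. Sum over $k$ and substitute in (6). □

Two applications of this lemma take care of conditions (i) and (iii) of Theorem 3.

**LEMMA 9.** *Under (4), the class $\mathscr F$ is totally bounded for $\|\cdot\|$. Suppose further that $d=1$, or that $d=2$ and $\mathscr F$ is degenerate. If*

$$\lim_{\gamma\to0}\limsup_n\mathbb PI_{n,d}(\gamma)=0,$$

*then $Z_{n,d}$ satisfies condition* (iii) *of Theorem 3.*

**PROOF.** Put $K^2=\sup_n\mathbb P(1+J_n(1))^2$, which is finite by (4). Then $\mathbb PI_{n,d}(\gamma)^2\le K^2$ for $\gamma\le1$ and $d=1,2$.

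First apply Lemma 5 to all the kernels $|f-g|$, with $d=1$ and $\gamma=1$. Here $\rho_n\le2\|F\|_n$, so the Cauchy–Schwarz inequality gives

$$\mathbb P\Delta_n\le CK\|F\|\,n^{-1/2},\qquad\text{where }\Delta_n=\sup_{f,g\in\mathscr F}\big|V_n|f-g|-\mu|f-g|\big|.\tag{10}$$

To pass from absolute values to squares, put $F_M=F\{F>M\}$, so that $\|F_M\|\to0$ as $M\to\infty$, and note that

$$(f-g)^2\le2M|f-g|+4F_M^2.\tag{11}$$

Given $\varepsilon>0$, use (10) to choose one $n$ and one sample for which $\Delta_n<\varepsilon$. As a bounded subset of the finite dimensional space $L^1(V_n)$, the class $\mathscr F$ has a finite $\varepsilon$-net there. This is a $2\varepsilon$-net in $\mathscr L^1(\mu)$, and by (11) it is a net of squared radius $4M\varepsilon+4\|F_M\|^2$ for $\|\cdot\|$. Taking $M$ large and then $\varepsilon$ small proves total boundedness.

Next let $\mathscr H=\{f-g:(f,g)\in[\delta]\}$, and write $\rho_n(\delta)$ for the corresponding $\rho_n$. As measures $T_n\le S_{2n}$, so $\|h\|_n^2\le2V_{2n}h^2$. Also $V_{2n}|h|\le\delta+\Delta_{2n}$ on $\mathscr H$. Hence (11) gives

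$$\mathbb P\rho_n(\delta)^2\le4M(\delta+\mathbb P\Delta_{2n})+8\|F_M\|^2.$$

Since $M$ is arbitrary, (10) shows that $\lim_{\delta\to0}\limsup_n\mathbb P\rho_n(\delta)^2=0$. Apply Lemma 5 to this $\mathscr H$, using $\|F\|_n\le M+\|F_M\|_n$ and the Cauchy–Schwarz inequality:

$$\mathbb P\sup_{[\delta]}|Z_{n,d}(f-g)|\le C\Big[M\,\mathbb PI_{n,d}(\gamma)+K\|F_M\|+K\gamma^{-1}\big(\mathbb P\rho_n(\delta)^2\big)^{1/2}\Big].$$

Let $n\to\infty$, $\delta\to0$, $\gamma\to0$ and $M\to\infty$, in that order. □

Our first limit theorem contains Theorem 5 of Nolan and Pollard (1988).

**THEOREM 12.** *If a class $\mathscr F$ of symmetric kernels has an envelope in $\mathscr L^2(\mu)$ and satisfies (4), then $U_n$ converges in distribution to a centered Gaussian process with covariance (1) and paths in $C(\mathscr F,\mu)$.*

**PROOF.** The Cauchy–Schwarz inequality gives $I_{n,1}(\gamma)^2\le\gamma(1+J_n(1))$ for $\gamma\le1$, and so $\mathbb PI_{n,1}(\gamma)\le(\gamma K)^{1/2}$. Lemma 9 now gives conditions (i) and (iii) of Theorem 3. Condition (ii) is Hoeffding's theorem. □

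For instance, take $f_t=\{h\le t\}$ for a fixed symmetric $h$, with envelope 1, as in the goodness-of-fit example of Nolan and Pollard. Then $\|f_t-f_s\|_n^2$ is the distance between the points $\|f_t\|_n^2$ and $\|f_s\|_n^2$ of $[0,1]$. Thus $N_n(x)\le1+x^{-2}$, and (4) holds.

To describe the degenerate limit, take an orthonormal basis $\{w_\alpha\}$ of $\mathscr L^2(P)$ and independent standard normal variables $\{W_\alpha\}$. Write $u\otimes v$ for the function $u(x)v(y)$. For symmetric $f$ in $\mathscr L^2(\mu)$, set

$$Q(f)=\sum_{\alpha,\beta}\mu\big[f\cdot(w_\alpha\otimes w_\beta)\big]\,\big(W_\alpha W_\beta-\{\alpha=\beta\}\big).$$

Terms belonging to different unordered pairs are orthogonal, so the series converges in mean square and $\mathbb PQ(f)^2=2\|f\|^2$. The map $Q$ is linear. Passing to the limit from finite sums shows that $Q(u\otimes u)=W(u)^2-Pu^2$, where $W(u)=\sum_\alpha P(uw_\alpha)W_\alpha$.

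Our second limit theorem contains Theorem 7 of Nolan and Pollard (1988).

**THEOREM 13.** *Suppose that a class $\mathscr F$ of degenerate symmetric kernels has an envelope in $\mathscr L^2(\mu)$, and that*

(i) *condition (4) holds;*

(ii) *for all $\eta,\varepsilon>0$, some $\gamma>0$ satisfies $\limsup_n\mathbb P\{J_n(\gamma)>\eta\}<\varepsilon$.*

*Then $Q$ has a version with paths in $C(\mathscr F,\mu)$, to which $n^{-1}S_n$ converges in distribution.*

**PROOF.** For $\eta>0$ and $\gamma\le1$,

$$\mathbb PI_{n,2}(\gamma)=\gamma+\mathbb PJ_n(\gamma)\le\gamma+\eta+K\big(\mathbb P\{J_n(\gamma)>\eta\}\big)^{1/2}.$$

Since $J_n$ is nondecreasing, (ii) shows that Lemma 9 applies with $d=2$. Conditions (i) and (iii) of Theorem 3 follow.

The fidis are handled by the classical argument [Serfling (1980), Section 5.5]. By linearity and the Cramér–Wold device, it is enough to consider one degenerate symmetric $f$ in $\mathscr L^2(\mu)$. The spectral theorem gives $f=\sum_k\lambda_k\,u_k\otimes u_k$ in $\mathscr L^2(\mu)$, with orthonormal $u_k$ and nonzero $\lambda_k$. Degeneracy forces $Pu_k=0$. For the partial sum $f_m$, the ordinary central limit theorem and law of large numbers show that

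$$n^{-1}S_n(f_m)=\sum_{k\le m}\lambda_k\Big[\Big(n^{-1/2}\sum_{i\le n}u_k(\xi_i)\Big)^2-n^{-1}\sum_{i\le n}u_k(\xi_i)^2\Big]$$

converges in distribution to $\sum_{k\le m}\lambda_k(W(u_k)^2-1)=Q(f_m)$. The summands of $S_n(f-f_m)$ belonging to different unordered pairs are orthogonal. Hence both $n^{-1}S_n(f-f_m)$ and $Q(f-f_m)$ have second moments at most $2\|f-f_m\|^2$, a bound that does not depend on $n$ and tends to zero as $m\to\infty$. Thus $n^{-1}S_n(f)$ converges in distribution to $Q(f)$, and Theorem 3 applies. □

Condition (ii) cannot be omitted. Let $P$ be uniform on $[0,1]$ and take $F=1$. For finite $A\subset[0,1]$ put $f_A(x,y)=|A|^{-1}\{x\in A,\,y\in A\}$, with $f_\emptyset=0$. These kernels are degenerate. On the support of $T_n$, each $f_A$ equals $tf_B$ for some $t$ in $[0,1]$ and some subset $B$ of the $2n$ sample points, and $T_nf_B^2\le1$ almost surely. Since $T_nF^2\ge n^2$, we have $N_n(x)=1$ for $x\ge1/n$ and $N_n(x)\le2^{2n+1}/(nx)$ for $x<1/n$. Therefore $J_n(1)\le3$, and (4) holds. Every $f_A$ has $\|f_A\|=0$, so a continuous version of $Q$ vanishes identically. Yet the choice $A=\{\xi_1,\dots,\xi_n\}$ gives $n^{-1}S_n(f_A)=1-1/n$ almost surely.
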